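# The Price of Convexity in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-convex regularizers are used in low-rank multi-task learning because convex ones are believed to be unavoidably biased. This paper determines how much convexity costs. Consider $K$ Gaussian regression tasks of about unit norm that share an $r$-dimensional subspace of $\mathbb R^d$, each with between $(1+\varepsilon)r$ and $(2-\varepsilon)r$ noiseless samples. Interpolation with the trace norm, or with any convex regularizer that depends only on singular values, has total squared error at least of order $K$. We construct a fixed convex regularizer whose total error is $O(d)$, and we prove that every convex program has total error $\Omega(d)$. The price of convexity is thus of order $d$ tasks, and it does not grow with $K$. For general exchangeable tasks we also find the exact limiting risk of the best convex program. It equals the risk of the best single-task convex estimator that knows the task distribution.

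**KEYWORDS:** Multi-task learning, convex regularization, low rank, re-weighted method, lower bounds.

## 1 INTRODUCTION

The low-rank approach to multi-task learning fits all tasks jointly and penalizes the matrix of their coefficients. The standard convex penalty is the trace norm [2, 3]. It shrinks large singular values along with small ones, which has motivated non-convex replacements [9, 12, 13]. Nie, Hu and Li [13] combine the penalty $\sum_j\log(1+\sigma_j(W))$ with the calibrated square-root loss of [11], and minimize the result by re-weighting.

This motivation concerns one convex penalty. It leaves open whether a better convex penalty, perhaps with a better calibrated loss, could do the same job. We answer this by optimizing over all convex regularizers and all convex task losses. Table 1 gives the result.

**Table 1: Total squared error without noise, for $C\log^2K\le r\le cd$ and $K\ge Cd\log d$.**

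| Samples per task | Best convex spectral interpolation | Best convex program | Unrestricted |
|---|---|---|---|
| $(1+\varepsilon)r\le n\le(2-\varepsilon)r$ | $\ge cK$ | $\Theta(d)$ | $\le e^{-cK/d}$ |
| $n\ge(2+\varepsilon)r$ | $0$ | $0$ | $0$ |

With $n\le(1-\varepsilon)r$, the tasks cannot be recovered even if their subspace is known. The contributions are the following.

- **A convex regularizer can halve the sample size needed by the trace norm** for vanishing average error (Theorems 1 and 3). It runs the re-weighted method along the list of tasks, inside one convex objective.
- **Every convex program loses order $d$** (Theorem 2). No symmetry, smoothness or tractability is assumed, and the bound matches Theorem 1 up to a constant.
- **Convexity across tasks is asymptotically free** in general hierarchical models (Theorem 4). Only convexity within a single task has a lasting cost.

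Section 2 presents the problem and the model, and Section 3 solves the model. Section 4 proves the four theorems, and Section 5 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and trace norms. The columns of $W$ are $w_i$, and $W_J$ keeps those in $J$. Positive constants $c,C$ depend only on $\varepsilon$ (and on $\kappa$ where it appears), and may change from line to line. We use Gaussian concentration, bounds on the singular values of Gaussian matrices, net arguments and the Davis–Kahan theorem in their standard forms [19].

## 2 RELATED WORK AND PROPOSED MODEL

### 2.1 Formulation and Related Work

There are $K\ge d$ tasks with data
$$y_i=X_iw_i^*+e_i,$$
where the $X_i\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries. Unless stated otherwise, the coefficients follow the Gaussian factor model used in the simulations of [13]:
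$$w_i^*=Uv_i,\qquad U\in\mathbb R^{d\times r},\quad U_{jk}\sim N(0,1/d),\quad v_i\sim N(0,I_r/r).\tag{1}$$
All these variables are independent, and the noise is independent of them.

A *convex program* is
$$\min_W\ \sum_{i=1}^K\ell_i(X_iw_i-y_i)+R(W),\tag{2}$$
where each $\ell_i:\mathbb R^n\to\mathbb R$ is convex and $R$ is closed, proper and convex. We also allow *interpolation*, which minimizes a finite convex $R$ subject to $X_iw_i=y_i$. The functions $\ell_i$ and $R$ may depend on the dimensions, the rank and the noise levels, but not on the data.

We write $\hat W$ for the minimizer of least norm. Its total error adds estimation error and in-sample prediction error:
$$\mathcal E=\sum_i\mathcal E_i,\qquad \mathcal E_i=|\hat w_i-w_i^*|^2+\tfrac1n|X_i(\hat w_i-w_i^*)|^2.$$
For noiseless interpolation, $\mathcal E=\|\hat W-W^*\|_F^2$.

Earlier limits on convex regularization concern other settings. Celentano and Montanari [5] prove error lower bounds for broad classes of convex penalties in a single Gaussian regression, and Tan, Yang and Rush [15] treat right-rotationally invariant designs. Oymak et al. [14] give lower bounds for combinations of norms. Traonmilin, Gribonval and Vaiter [17] show that the trace norm is the best convex regularizer under criteria based on restricted isometry.

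These results suggest that no convex method is accurate below the trace-norm threshold, which is known for dense Gaussian measurements [6, 7]. Theorem 1 shows that this is false for multi-task designs.

For multi-task designs, Boursier, Konobeev and Flammarion [3] bound the noiseless squared error of a trace-norm estimator by $\tilde O(rdK/n^2)$, which exceeds $K$ when $n\le2r\ll d$. Non-convex methods can learn the subspace from small tasks [16, 18]. Our algorithm uses their pattern of a spectral start followed by refinement on fresh tasks. What is new is that its output, to any prescribed accuracy, minimizes one fixed convex program.

### 2.2 Proposed Model

One step of the re-weighted method [12, 13] uses a quadratic penalty $\mathrm{Tr}(DWW^T)$, with $D$ computed from the previous iterate. We compute $D$ from the previous *tasks*.

Split the columns into blocks $W_1,\dots,W_T$ of size $m$ and a last block $W_{T+1}$ holding the rest. Fix $\kappa\ge1$. Let $\Gamma$ be a smooth map from symmetric matrices to $\{0\preceq P\preceq I\}$ that returns the top-$r$ eigenprojector whenever $\lambda_r-\lambda_{r+1}\ge m/(4\kappa r)$. Such a map is obtained by multiplying this projector, which is smooth where $\lambda_r>\lambda_{r+1}$, by a smooth cutoff.

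Put $\alpha_1=d/n$ and $\alpha_t=(d-r)/(n-r)$ for $t\ge2$. Define
$$P_1=0,\qquad Z_t=\big(P_t+\alpha_t(I-P_t)\big)W_t,\qquad P_{t+1}=\Gamma(Z_tZ_t^T).\tag{3}$$
Each $P_t$ is a smooth function of $W_1,\dots,W_{t-1}$. For parameters $\gamma\in(0,1)$, $M\ge2$ and $L>0$, let
$$R(W)=\sum_{t=1}^{T+1}M^{-t}\,\mathrm{Tr}\Big(\big((1+\gamma)I-P_t\big)W_tW_t^T\Big)\tag{4}$$
if all $|w_i|\le L$, and $R(W)=\infty$ otherwise. The proposed model keeps the calibrated loss:
$$\min_W\ \sum_{i=1}^K|X_iw_i-y_i|+R(W).\tag{5}$$

Separating scales to obtain a sequential rule from a convex potential has a precedent in optimal transport [4]. The first block acts like the seed in spatially coupled compressed sensing [10], although here the measurements are left unchanged.

## 3 OPTIMIZING THE PROPOSED MODEL

We first show that (4) is convex for large $M$.

**Lemma 1.** *Let finitely many functions $f_t(x_1,\dots,x_t)$ be $C^2$ near a compact convex set, with Hessian in $x_t$ at least $2\gamma I$ on that set. Then $\sum_tM^{-t}f_t$ is strictly convex there for all large $M$.*

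*Proof.* Let $\Lambda$ bound all the Hessians. The second derivative of $f_t$ in a direction $h$ is at least
$$2\gamma|h_t|^2-2\Lambda|h_t||h_{<t}|-\Lambda|h_{<t}|^2\ \ge\ \gamma|h_t|^2-\Lambda'|h_{<t}|^2,$$
where $\Lambda'=\Lambda+\Lambda^2/\gamma$. The weighted sum is at least $\big(\gamma-\Lambda'/(M-1)\big)\sum_tM^{-t}|h_t|^2$. ∎

> **Algorithm 1: One-pass re-weighting**
>
> Set $P_1=0$. For $t=1,\dots,T+1$:
> 1. For each task $i$ in block $t$, set $w_i^\circ=\arg\min\{|(I-P_t)w|:X_iw=y_i\}$.
> 2. If $t\le T$, compute $P_{t+1}$ from $W_t^\circ$ by (3).

Call a run *regular* if all its eigengaps are at least $m/(4\kappa r)$ and, for every $t$ and every task $i$ in block $t$,
$$|w_i^\circ|\le L,\qquad X_iX_i^T\succeq I,\qquad |\Delta|\le d\,|(I-P_t)\Delta|\ \text{ for all }\Delta\in\ker X_i.\tag{6}$$

**Lemma 2.** *One can choose $\gamma$ and $M$, independently of the data, so that (5) is strictly convex and $\|\hat W-W^\circ\|_F\le2^{-K}$ for every regular run.*

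*Proof.* Let $\Lambda$ denote bounds that do not depend on $\gamma$, $M$ or the data. Let $q_t(W_t)=\|(I-P_t)W_t\|_F^2$, with $P_t$ the projector of the run, and let $\epsilon_t=\|\hat W_{<t}-W^\circ_{<t}\|_F$.

Replacing block $t$ of $\hat W$ by $W_t^\circ$ cannot decrease the objective, and it leaves the earlier terms of (4) unchanged. The maps (3) are Lipschitz on the domain. Hence
$$M^t\sum_{i\in\text{block }t}|X_i\hat w_i-y_i|+q_t(\hat W_t)\le q_t(W_t^\circ)+\Lambda(\gamma+M^{-1}+\epsilon_t).$$
By (6), $\hat W_t$ is therefore within $\Lambda/M$ of an interpolant $W_t'$. Optimality of $W_t^\circ$ and (6) give
$$q_t(W_t')-q_t(W_t^\circ)=q_t(W_t'-W_t^\circ)\ge d^{-2}\|W_t'-W_t^\circ\|_F^2.$$
Thus $\|\hat W_t-W_t^\circ\|_F^2\le\Lambda(\gamma+M^{-1}+\epsilon_t)$. By induction on $t$, the difference tends to zero uniformly as $\gamma+M^{-1}\to0$. Choose $\gamma$ small, then $M$ large enough for both this bound and Lemma 1. ∎

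## 4 THEORETICAL ANALYSIS

### 4.1 Error of the Proposed Model

In this subsection $(1+\varepsilon)r\le n\le d/2$ and $r\ge C\log K$. We begin with one task.

**Lemma 3.** *Let $P$ be a fixed projector of rank $r_0\in\{0,r\}$. Let $\frac12\le|w|\le2$, $b=(I-P)w$, and $y=Xw+e$ with $e\sim N(0,\sigma^2I)$ and $\sigma\le1$. Let $w^\circ$ be the output of step 1, and put $z=Pw^\circ+\alpha(I-P)w^\circ$ with $\alpha=(d-r_0)/(n-r_0)$.*

*(i) With probability at least $1-e^{-cr}$, we have $|w^\circ-w|\le C(|b|+\sigma)$ and $\|X\|\le2\sqrt d$, and the last two conditions of (6) hold.*

*(ii) Suppose $\sigma=0$ or $P=0$, and fix $\zeta\in(0,\frac1{10})$. There is a conditioning under which, outside an event of probability $Ce^{-c\zeta^2r}$,*
$$z=w+\xi b+N,$$
*where $\xi$ is fixed, $|\xi|\le\zeta$, and $N$ is centered and sub-Gaussian with parameter $C|b|/\sqrt r$. If $P=0$, then $N$ is uniform on a sphere in $w^\perp$ of radius $\rho\le C\sqrt{d/r}$.*

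*Proof.* In orthonormal bases adapted to $P$ and to the range of $XP$,
$$X=\begin{pmatrix}A&G_1\\0&G_2\end{pmatrix},\qquad e=\begin{pmatrix}e'\\e''\end{pmatrix}.$$
Here $A$ is $r_0\times r_0$ and has the singular values of an $n\times r_0$ Gaussian matrix. The matrices $G_1,G_2$ are standard Gaussian, and all the parts are independent. With $b^\circ=(I-P)w^\circ$,
$$b^\circ=G_2^+(G_2b+e''),\qquad P(w^\circ-w)=A^{-1}\big(G_1(b-b^\circ)+e'\big).\tag{7}$$
With probability at least $1-e^{-cr}$, the following bounds hold: $\|A^{-1}\|\le C/\sqrt n$, $|e''|\le2\sigma\sqrt n$, and $|G_1(b-b^\circ)+e'|\le2\sqrt r(|b-b^\circ|+\sigma)$. With the same probability, the singular values of $X$ and $G_2$ lie in $[c\sqrt d,2\sqrt d]$. This proves (i).

For (ii), the case $b=0$ is trivial. Otherwise the law of $b^\circ$ is invariant under rotations of the range of $I-P$ that fix $b$. So $\alpha b^\circ=(1+\xi)b+\rho\theta$, where $\theta$ is a uniform unit vector orthogonal to $b$ in that range, independent of $(\xi,\rho)$.

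The matrix $G_2^+G_2$ is a uniformly random projector. Outside an event of the stated probability, $\alpha|G_2^+G_2b|^2/|b|^2$ is within $\zeta/2$ of $1$. When noise is present, $\alpha G_2^+e''$ has a uniform direction, norm at most $C\sqrt{d/r}$, and component at most $\zeta/4$ along $b$, outside another such event. Hence $|\xi|\le\zeta$ and $\rho\le C|b|\sqrt{d/r}$.

Condition on $(A,\xi,\rho)$. This fixes $|b-b^\circ|$, so the second vector in (7) is a centered Gaussian independent of $\theta$. Its sum with $\rho\theta$ is $N$. ∎

**Theorem 1.** *Let $m\ge Cd$. There are data-independent $L,\gamma,M$ for which (5) is convex and the following holds. Let $W^*$ be any rank-$r$ matrix with $\frac12\le|w_i^*|\le2$, each of whose first $T$ blocks has $r$ squared singular values in $[m/(\kappa r),\kappa m/r]$. Then, with probability at least $1-e^{-cr}$:*

*(a) Without noise, every task in block $t$ satisfies $|\hat w_i-w_i^*|\le C2^{-t}$. Taking $m$ of order $d$ and $T=\lfloor K/m\rfloor$ gives*
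$$\mathcal E\le Cd.$$

*(b) If $T=1$ and the $e_i\sim N(0,\sigma_i^2I)$ are independent with unknown $\sigma_i\le1$, then every task $i>m$ satisfies $|\hat w_i-w_i^*|\le C(\sigma_i+\sqrt{d/m})$.*

*Proof.* By Lemma 2, it suffices to prove these bounds for Algorithm 1 and to show that the run is regular. Let $P_*$ project onto the range of $W^*$, and put $\delta_t=\|P_t-P_*\|$. Since $P_t$ is independent of the data in block $t$, Lemma 3 applies to that block.

We use the following standard bounds. Let $N$ have $m\ge d$ independent centered sub-Gaussian columns with parameter $s$, and let $\bar W$ be fixed. With probability at least $1-4e^{-d}$,
$$\|\bar WN^T\|\le Cs\sqrt d\,\|\bar W\|,\qquad \|NN^T-\mathbb ENN^T\|\le Cs^2\sqrt{dm}.\tag{8}$$
They follow from the Hoeffding and Bernstein inequalities on a $\frac14$-net of the sphere.

In the first block, $z_i=(1+\xi_i)w_i^*+N_i$. Under the conditioning of Lemma 3, there is a scalar $q$ such that
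$$\mathbb EZ_1Z_1^T=qI+\sum_{i\le m}\Big((1+\xi_i)^2-\frac{\rho_i^2}{(d-1)|w_i^*|^2}\Big)w_i^*w_i^{*T}.$$
Each coefficient is at least $\frac12$. This matrix therefore has top projector $P_*$ and gap at least $m/(2\kappa r)$. By (8), the fluctuation is at most $C\sqrt{dm}/r$. For $m\ge Cd$ the required eigengap holds, and Davis–Kahan gives $\delta_2\le C\sqrt{d/m}$. Lemma 3(i) now gives (b).

For $t\ge2$ without noise, we have $|b_i|\le2\delta_t$ and
$$Z_t=W_t^*+(I-P_t)W_t^*\,\mathrm{diag}(\xi_i)+N.$$
The middle term has norm at most $\zeta\delta_t\|W_t^*\|$. By (8),
$$\|Z_tZ_t^T-W_t^*W_t^{*T}\|\le C\frac mr\big(\zeta+\sqrt{d/m}+\delta_t\big)\delta_t,$$
where $C$ does not depend on $\zeta$. Take $\zeta$ and $d/m$ small. By induction the required eigengaps hold and $\delta_{t+1}\le\delta_t/2$. Lemma 3(i) gives (a). In both cases it also gives (6) with $L=C$. A union bound over tasks and blocks finishes the proof. ∎

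When $r\le cd$, model (1) meets the assumptions with $\kappa=2$, with probability at least $1-e^{-cr}$.

The remaining error in (a) sits in the early tasks, and a second pass removes it. Repeat step 1 for all tasks with the final projector, whose error is $\delta\le2^{1-T}$. The new error $\Delta_i\in\ker X_i$ satisfies $|(I-P_{T+1})\Delta_i|\le2\delta$. Lemma 3(i), applied to $P_*$, gives $|\Delta_i|\le d\delta(2+|\Delta_i|)$. For $K\ge Cd\log d$, the total error is then at most $e^{-cK/d}$. We next show that no convex program can achieve this.

### 4.2 A Lower Bound for Every Convex Program

In this subsection we assume model (1) and
$$C\log^2K\le r\le cd,\qquad n\le(2-\varepsilon)r.\tag{9}$$
We condition on the noise. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small by taking $r/d$ and $(\log K)/r$ small.

The proof has three parts. First, a convex set that is close to typical low-rank matrices contains points that contradict the optimality of an accurate solution. Second, this remains true if the set depends on the data of $cd$ other tasks. Third, we apply this fact at every scale of the Lagrange multipliers. The last part is needed because, as (4) shows, different tasks can act at very different scales.

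We use Gordon's inequality in a blockwise form (compare [1]).

**Lemma 4.** *Let $g_i\in\mathbb R^d$, $h_i\in\mathbb R^n$ and $\nu_i\in\mathbb R$ be standard Gaussian, independent of each other and of the $X_i$. If $\lambda=(\lambda_i)$ and $\Delta=(\Delta_i)$ range over nonempty bounded sets, then*
$$\mathbb E\inf_\lambda\sup_\Delta\sum_i\big(\lambda_i^TX_i\Delta_i+\nu_i|\lambda_i||\Delta_i|\big)\ge\mathbb E\inf_\lambda\sup_\Delta\sum_i\big(|\lambda_i|g_i^T\Delta_i+|\Delta_i|h_i^T\lambda_i\big).$$
*The same holds with $\inf_\Delta\sup_\lambda$ on both sides.*

*Proof.* The covariance of the first process minus that of the second is
$$\sum_i(|\lambda_i||\lambda_i'|-\lambda_i^T\lambda_i')(|\Delta_i||\Delta_i'|-\Delta_i^T\Delta_i').$$
This is nonnegative, and it vanishes when $\lambda=\lambda'$ or $\Delta=\Delta'$. These are the hypotheses of Gordon's min–max inequality [8]. ∎

Fix a set $J$ of tasks and a number $j>0$. Let $\mathcal A$ be a nonempty compact set of probability vectors on $J$ with entries at most $1/j$. For $W\in\mathbb R^{d\times J}$ define
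$$\|W\|_{\mathcal A}=\max_{a\in\mathcal A}\Big(\sum_{i\in J}a_i|w_i|^2\Big)^{1/2}\le\min\Big\{\max_i|w_i|,\ \|W\|_F/\sqrt j\Big\}.$$
Distances below use this seminorm. Call a set $S$ *admissible* if it is bounded, convex and contained in $\{\|W\|_{\mathcal A}\le3\}$. Define
$$\Psi_S(X,W_J^*)=\inf_{(|\lambda_i|)\in\mathcal A}\ \sup_{W\in S}\ \sum_{i\in J}\lambda_i^TX_i(w_i-w_i^*).$$

**Lemma 5.** *There is $\tau\in(0,1)$, depending only on $\varepsilon$, such that the following holds with $\eta=\tau/10$. If $S$ is admissible and $\mathbb E\,\mathrm{dist}(W_J^*,S)\le2\eta$, then $\mathbb E\Psi_S\ge4\tau\sqrt r$.*

*Proof.* We may take $S$ closed. Let $\pi(W)$ be a measurably chosen nearest point of $S$. Let $U'$ be an independent copy of $U$, and let $Q,Q'\in\mathbb R^{d\times r}$ be the polar factors of $U,U'$. For small $s>0$, with $g_i$ from Lemma 4, put
$$w_i^{(1)}=U\big(\sqrt{1-s^2}\,v_i+sQ^Tg_i/\sqrt r\big),\qquad w_i^{(2)}=U'Q'^Tg_i/\sqrt r.$$
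Both matrices have the law of $W_J^*$. Let $\mathbb E'$ average over $U'$ only. By convexity,
$$\tilde W=(1-s)\pi(W^{(1)})+s\,\mathbb E'\pi(W^{(2)})\in S.$$
Put $\varphi_i(x)=g_i^Tx-|h_i||x|$. Lemma 4, applied given $U$ and the $v_i$, yields
$$\mathbb E\Psi_S\ge\mathbb E\min_{a\in\mathcal A}\sum_ia_i\varphi_i(\tilde w_i-w_i^*)-C\sqrt{\log K}.\tag{10}$$
Let $\Omega^{(k)}=\pi(W^{(k)})-W^{(k)}$, with columns $\omega_i^{(k)}$, and write
$$\tilde w_i-w_i^*=D_i+(1-s)\omega_i^{(1)}+s\,\mathbb E'\omega_i^{(2)}.$$
Each $\varphi_i$ is concave and positively homogeneous, so we may bound these terms separately.

*The main term.* Rotation invariance gives $\mathbb E'[U'Q'^T]=(\mathbb E\|U\|_*/d)I$. Therefore
$$D_i=s(p_i+q_i-w_i^*)+O(s^2)w_i^*+O(s^2)p_i,$$
where $p_i=UQ^Tg_i/\sqrt r$ and $q_i=(1+o(1))\sqrt r\,g_i/d$. With probability $1-o(1)$, all singular values of $U$ are $1+o(1)$ and, simultaneously for all $i$:

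- $|w_i^*|$ and $|p_i|$ are $1+o(1)$, while $|q_i|$ and $p_i^Tw_i^*$ are $o(1)$;
- $g_i^Tp_i$ and $g_i^Tq_i$ are $(1+o(1))\sqrt r$, while $g_i^Tw_i^*=o(\sqrt r)$;
- $|h_i|\le(\sqrt{2-\varepsilon}+o(1))\sqrt r$.

The exceptional event contributes $o(\sqrt r)$, because $\max_i|\varphi_i(D_i)|$ has $L^2$ norm $O(\sqrt r)$. Since $2-\sqrt{2(2-\varepsilon)}\ge\varepsilon/2$,
$$\mathbb E\min_i\varphi_i(D_i)\ge\big(s\varepsilon/2-Cs^2-o(1)\big)\sqrt r.$$
Fix $s$ with $Cs\le\varepsilon/4$, and set $\tau=s\varepsilon/20$. The bound is then at least $(5\tau-o(1))\sqrt r$.

*The errors.* The matrix $\Omega^{(1)}$ is independent of the vectors $(I-QQ^T)g_i$, given $U$. Hence
$$|\varphi_i(\omega_i^{(1)})|\le\Xi\,|\omega_i^{(1)}|,\qquad \Xi=\max_i\big(|h_i|+|Q^Tg_i|+|N_i|\big),$$
where each scalar $N_i$ is conditionally a centered Gaussian of variance at most one. We have $\mathbb E(\Xi-3\sqrt r)_+^2\le1$. Also, $\|\Omega^{(1)}\|_{\mathcal A}$ has mean at most $2\eta$ and bounded second moment. So
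$$\mathbb E\,\Xi\|\Omega^{(1)}\|_{\mathcal A}\le6\eta\sqrt r+C.$$
The same argument with $Q'$ handles $\Omega^{(2)}$. By (10), $\mathbb E\Psi_S\ge(5\tau-6\eta-o(1))\sqrt r\ge4\tau\sqrt r$. ∎

From now on let $u=\eta/10$ and $k=\lfloor u^2d/16\rfloor$. Let $B$ be a set of at most $k$ tasks, disjoint from $J$. Write $\mathcal F_B$ for the σ-field generated by $U$ and $(X_i,v_i)_{i\in B}$.

**Lemma 6.** *Let $f$ be $1$-Lipschitz for $\|\cdot\|_{\mathcal A}$ and determined by $(X_i,y_i)_{i\in B}$. Let $\langle f\rangle$ be its mean at an independent copy of $W_J^*$. Outside an $\mathcal F_B$-event of probability $e^{-crd}$, and whenever $\|U\|\le2$,*
$$\mathbb P\big(|f(W_J^*)-\langle f\rangle|>\eta/2\ \big|\ \mathcal F_B\big)\le2e^{-crj}.$$

*Proof.* For a fixed function $f$, let $\bar f(U)$ be its average over $(v_i)_{i\in J}$. If $\|U\|\le2$, Gaussian concentration gives $|f(W_J^*)-\bar f(U)|\le u$, except with conditional probability $2e^{-u^2rj/8}$. It remains to show $|\bar f(U)-\langle f\rangle|\le4u$.

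Put $\vartheta=\sqrt{2\log K/r}$. Then
$$|\bar f(U_1)-\bar f(U_2)|\le\mathbb E\max_i|(U_1-U_2)v_i|\le\frac{\|U_1-U_2\|_F}{\sqrt r}+\vartheta\|U_1-U_2\|.$$
Define
$$\tilde f(U)=\inf_{\|U_2\|\le2}\big\{\bar f(U_2)+\|U-U_2\|_F/\sqrt r\big\}.$$
This function is $r^{-1/2}$-Lipschitz in the Frobenius norm. It differs from $\bar f$ by at most $4\vartheta\le u$ when $\|U\|\le2$, and by at most $3\|U\|$ elsewhere. Its mean at an independent copy of $U$ is thus within $u$ of $\langle f\rangle$.

Given $(X_i,v_i)_{i\in B}$, the labels in $B$ depend on $U$ only through its projection onto a subspace of $\mathbb R^{d\times r}$ of dimension at most $kn\le2kr$. Resample that projection to obtain $U''$. Then $U''$ has the law of $U$ and is independent of $f$.

Moreover, $\|U-U''\|_F^2$ is $2/d$ times a chi-square variable with at most $2kr$ degrees of freedom. Except with probability $e^{-crd}$, we therefore have $\|U-U''\|_F\le u\sqrt r$, and $\tilde f(U'')$ is within $u$ of its mean. The four errors add up to at most $4u$. ∎

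**Lemma 7.** *Let $(S_t)_{t\in\mathbb R}$ be an increasing family of admissible sets determined by $(X_i,y_i)_{i\in B}$. Say that it* fails *if $\max_{i\in J}|w_i^*|\le2$ and, for some $t$,*
$$\mathrm{dist}(W_J^*,S_t)\le\eta\quad\text{and}\quad\Psi_{S_t}(X,W_J^*)<2\tau\sqrt r.$$
*Outside an $\mathcal F_B$-event of probability $2e^{-crd}$, and whenever $\|U\|\le2$, the probability of failure given $\mathcal F_B$ is at most $5e^{-crj}$.*

*Proof.* Let $\mathcal T=\{t:\langle\mathrm{dist}(\cdot,S_t)\rangle\le2\eta\}$. The function $\inf_{t\notin\mathcal T}\mathrm{dist}(\cdot,S_t)$ is either identically infinite or $1$-Lipschitz. In the second case its mean is at least $2\eta$, by monotone convergence. Lemma 6 then excludes all $t\notin\mathcal T$ at once.

If $\mathcal T$ is nonempty, let $\Psi=\inf_{t\in\mathcal T}\Psi_{S_t}$. By Lemma 5 and monotone convergence, its mean at an independent copy of $(X_J,W_J^*)$ is at least $4\tau\sqrt r$.

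For fixed unit vectors $x_i$ we have $\mathbb E\max_i|X_ix_i|\le2\sqrt r$. So $W\mapsto\mathbb E_{X_J}\Psi(X,W)$ is $2\sqrt r$-Lipschitz for $\|\cdot\|_{\mathcal A}$. Outside the exceptions of Lemma 6, its value at $W_J^*$ is at least $3\tau\sqrt r$.

Finally, if $\max_{i\in J}|w_i^*|\le2$, then $\sum_i|\lambda_i|^2|w_i-w_i^*|^2\le25/j$ throughout the definition of $\Psi$. So $\Psi$ is $5/\sqrt j$-Lipschitz in $X_J$. It falls $\tau\sqrt r$ below its mean with probability at most $e^{-\tau^2rj/50}$. ∎

**Theorem 2.** *Assume (1) and (9), with any independent noise, including zero noise. For every convex program (2), with probability at least $1-e^{-cr}$, either there is no minimizer or*
$$\mathcal E\ge cd.$$

*Proof.* Adding $\delta\|W\|_F^2$ to $R$ gives minimizers that converge to $\hat W$ as $\delta\downarrow0$. By Fatou's lemma we may assume that $R$ is strongly convex. With probability at least $1-e^{-cr}$,
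$$\|U\|\le2,\qquad\max_i|w_i^*|\le2,\qquad\max_i\|X_i\|\le2\sqrt d.$$
We conclude on this event.

*Step 1: patterns.* A *pattern* is a sequence $I_1,\dots,I_p$ of disjoint nonempty sets of tasks with total size $k$. There are at most $(2K)^k$ patterns. Give each task in $I_l$ the level $l(i)=l$, and give all remaining tasks the level $p$.

Let $h=\lceil3\log_2K\rceil$. For each $l$ define
$$B_l=\{i:l(i)<l\},\qquad J_l=\{i:l\le l(i)<l+h\},\qquad j_l=|I_l|/2.$$
Let $\mathcal A_l$ consist of the probability vectors on $J_l$ with $a_i\le2^{l-l(i)}/j_l$. It contains the uniform vector on $I_l$. Put
$$\Phi_l(W)=R(W)+\sum_{i\in B_l}\ell_i(X_iw_i-y_i),$$
$$S_t^l=\big\{W_{J_l}:\ W\in\mathbb R^{d\times K},\ \Phi_l(W)\le t,\ \max_i|w_i|\le2\sqrt d,\ \|W_{J_l}\|_{\mathcal A_l}\le3\big\}.$$
Lemma 7 applies to this family. We say that level $l$ fails if the family does.

*Step 2: few levels fail, in every pattern.* The exceptional $\mathcal F_{B_l}$-events have total probability at most $2k(2K)^ke^{-crd}\le e^{-cr}$. Outside its own exceptional event, and when $\|U\|\le2$, level $l$ fails with conditional probability at most $e^{-cr|I_l|}$.

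If $l'\ge l+h$, then $B_l\cup J_l\subseteq B_{l'}$, so the failure of level $l$ is $\mathcal F_{B_{l'}}$-measurable. The conditional bounds therefore multiply along levels that are congruent modulo $h$.

Consider the event that, in some pattern, the failing levels of one residue class have total size at least $k/(2h)$. Apart from the exceptional events, its probability is at most
$$(2K)^k\,2^k\exp\big(-crk/(2h)\big)\le e^{-k},$$
because $r\ge C\log^2K$. We may thus assume that, in every pattern, the levels that do not fail satisfy $\sum|I_l|\ge k/2$.

*Step 3: the pattern of the multipliers.* Optimality gives vectors $\lambda_i$ with $[X_i^T\lambda_i]_i\in\partial R(\hat W)$ and $-\lambda_i\in\partial\ell_i(X_i\hat w_i-y_i)$. Take the $k$ tasks with the largest $|\lambda_i|$ and group them by decreasing value of $\lfloor\log_2|\lambda_i|\rfloor$, with zeros last. This is a pattern.

The subgradient inequality for $\Phi_l$ gives
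$$\sum_{i\notin B_l}\lambda_i^TX_i(w_i-\hat w_i)\le0\qquad\text{whenever }\Phi_l(W)\le\Phi_l(\hat W).\tag{11}$$
For a fixed $l$, rescale the multipliers so that $\sum_{i\in J_l}|\lambda_i|=1$. The dyadic grouping then gives
$$|\lambda_i|\le2^{l-l(i)}/j_l\qquad(i\notin B_l).\tag{12}$$
If the multipliers vanish on $I_l$, then they vanish outside $B_l$, and $\hat W$ is the unique minimizer of $\Phi_l$. In that case (11) holds for arbitrary vectors. We then take vectors of norm $1/|I_l|$ on $I_l$ and zero elsewhere, so (12) still holds.

*Step 4: every level that does not fail carries error.* If $\mathcal E\ge d$ we are done. Otherwise all $|\hat w_i|\le2\sqrt d$. We claim that each level that does not fail satisfies
$$\sum_{i\in J_l}2^{l-l(i)}\mathcal E_i>\eta^2j_l.\tag{13}$$

Suppose not. Then $\sum_ia_i\mathcal E_i\le\eta^2$ for all $a\in\mathcal A_l$. With $t=\Phi_l(\hat W)$, the matrix $\hat W_{J_l}$ lies in $S_t^l$ and is within $\eta$ of $W^*_{J_l}$. Hence $\Psi_{S_t^l}\ge2\tau\sqrt r$.

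On the other hand, (12) shows that $(|\lambda_i|)_{i\in J_l}\in\mathcal A_l$, and that $|\lambda_i|\le2^{1-h}$ outside $B_l\cup J_l$. For every $W$ in the definition of $S_t^l$, (11) gives
$$\sum_{i\in J_l}\lambda_i^TX_i(w_i-w_i^*)\le 8dK2^{1-h}+\sum_{i\in J_l}|\lambda_i|\,|X_i(\hat w_i-w_i^*)|\le1+\eta\sqrt n.$$
This is less than $2\tau\sqrt r$, a contradiction.

Now sum (13) over the levels that do not fail. Each $\mathcal E_i$ receives total weight at most $2$, while the $j_l$ add up to at least $k/4$. Thus $\mathcal E\ge\eta^2k/8\ge cd$. ∎

### 4.3 Spectral Regularizers

We now complete Table 1. Call $R$ *spectral* if it depends only on the singular values. Part (b) below adapts the usual certificate argument [6], and shows that the constant $2$ in Theorem 2 is sharp.

**Theorem 3.** *Assume (1), no noise, and $C\log^2K\le r\le cd$. Each of the following holds with probability at least $1-e^{-cr}$.*

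*(a) If $n\le(2-\varepsilon)r$, interpolation with any given convex spectral $R$ has $\mathcal E\ge cK$, whenever a minimizer exists.*

*(b) If $n\ge(2+\varepsilon)r$ and $K\ge Cd$, trace-norm interpolation returns $W^*$.*

*Proof.* With the stated probability, the nonzero singular values of $W^*$ are $(1+o(1))\sqrt{K/r}$ and all $|w_i^*|=1+o(1)$. Let $Q$ be the rank-$r$ polar factor of $W^*$.

(a) As before, assume that $R$ is strongly convex. Let $\bar s$ be the mean of the top $r$ singular values of $\hat W$. Averaging over permutations of these values and over sign changes of the others gives $R(\bar sQ)\le R(\hat W)$.

Suppose $\|\hat W-W^*\|_F\le\eta\sqrt K/4$. Singular values are $1$-Lipschitz in the Frobenius norm, so $|\bar s\sqrt{r/K}-1|\le\eta/4+o(1)$. Every column of $\bar sQ$ is then within $\eta$ of the corresponding column of $W^*$.

Apply Lemma 7 with $B=\emptyset$, $J$ the set of all tasks, $\mathcal A$ the full simplex, and $S_t=\{R\le t,\ \max_i|w_i|\le3\}$. It gives $\Psi_{S_t}>0$ at $t=R(\hat W)$. But (11) and $X_i\hat w_i=X_iw_i^*$ give $\Psi_{S_t}\le0$, a contradiction.

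(b) Here $o(1)$ also uses that $d/K$ is small. Fix $W^*$, and let $P,P'$ project onto its column and row spaces. For a standard Gaussian matrix $G$, the matrix
$$Z=\|G\|Q+(I-P)G(I-P')$$
is a positive multiple of a subgradient of the trace norm at $W^*$.

We have $G-Z=PG-\|G\|Q+(I-P)GP'$. Uniformly over columns, the first two terms have norm $(1+o(1))\sqrt r$ and inner product $o(r)$, and the third has norm $O(\sqrt{dr/K})$. Thus $\mathbb E\max_i|g_i-z_i|\le(\sqrt2+o(1))\sqrt r$.

Every descent direction $\Delta$ of the trace norm at $W^*$ satisfies $\langle Z,\Delta\rangle\le0$. Normalize these directions by $\sum_i|\Delta_i|=1$. Lemma 4, with unit vectors $\lambda_i$ and with $-G$ in place of $G$, gives
$$\mathbb E\inf_\Delta\sum_i|X_i\Delta_i|\ge\mathbb E\min_i|h_i|-\mathbb E\max_i|g_i-z_i|-C\sqrt{\log K}\ge c\sqrt r.$$
The infimum is $1$-Lipschitz in the designs, so it is positive with probability at least $1-e^{-cr}$. No descent direction then preserves the constraints. ∎

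### 4.4 Extension to General Multi-Task Models

The construction does not depend on low rank. Let $\theta$ be a random element of a standard Borel space. Given $\theta$, let the pairs $(w_i^*,l_i)$ be i.i.d., with $\mathbb E|w_i^*|^2<\infty$. Here $l_i$ is the observed loss of task $i$, a continuous convex function on a fixed closed ball $\mathcal D\subset\mathbb R^d$.

For a continuous strictly convex $\rho$ on $\mathcal D$, let $\hat w_i(\rho)$ minimize $l_i+\rho$. The best single-task convex risk with $\theta$ known is
$$\mathcal R(\theta)=\inf_\rho\mathbb E\big[|\hat w_1(\rho)-w_1^*|^2\mid\theta\big].$$
Let $\mathcal R_K$ be the infimum of $K^{-1}\mathbb E\|\hat W-W^*\|_F^2$ over all programs $\min\sum_ia_il_i(w_i)+R(W)$. The weights $a_i>0$ are fixed, and $R$ is a fixed continuous strictly convex function on $\mathcal D^K$. Neither may depend on $\theta$.

**Theorem 4.** *If distinct values of $\theta$ give distinct laws for the ridge estimate $\hat w_1(|\cdot|^2)$, then*
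$$\lim_{K\to\infty}\mathcal R_K=\mathbb E\,\mathcal R(\theta).$$

*Proof.* Minimize the objective over all columns except column $i$, and divide by $a_i$. The result is $l_i+\rho$, where $\rho$ is continuous, strictly convex, and independent of task $i$ given $\theta$. Hence $\mathcal R_K\ge\mathbb E\mathcal R(\theta)$.

For the converse, take a countable family of smooth strongly convex functions $\rho_j$ that is uniformly dense among the continuous convex functions on $\mathcal D$. By continuity of unique minimizers and dominated convergence, this family attains the same infimum $\mathcal R(\theta)$. Given $\delta>0$, choose a measurable index $j(\theta)$, taking finitely many values, whose average risk is at most $\mathbb E\mathcal R(\theta)+\delta$.

The ridge estimate is bounded, so its moments $\mu(\theta)$ determine $\theta$. Thus $j(\theta)$ is a measurable function of these moments. By martingale convergence and smooth approximation, for any $\delta'>0$ there is a smooth simplex-valued function $\phi$ of finitely many moments with $\mathbb E\,\phi_{j(\theta)}(\mu(\theta))\ge1-\delta'$.

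Let $m=\lceil\sqrt K\rceil$, and let $\hat\mu(W)$ be the empirical moments of $w_1,\dots,w_m$. Consider the objective
$$M\sum_{i\le m}\big(l_i(w_i)+|w_i|^2\big)+\sum_{i>m}\Big(l_i(w_i)+\sum_j\phi_j(\hat\mu(W))\rho_j(w_i)\Big).$$
By Lemma 1 its regularizer is strictly convex for large $M$. The coupling term is bounded, so for large $M$ the first $m$ columns of the minimizer are within $1/K$ of their ridge estimates, uniformly in the data. The law of large numbers gives $\hat\mu(\hat W)\to\mu(\theta)$ in probability.

For $i>m$, the column $\hat w_i$ minimizes $l_i+\sum_j\phi_j(\hat\mu(\hat W))\rho_j$. Strong convexity gives
$$|\hat w_i-\hat w_i(\rho_{j(\theta)})|^2\le\Lambda\big(1-\phi_{j(\theta)}(\hat\mu(\hat W))\big),$$
where $\Lambda$ depends only on the finite family. The first $m$ tasks contribute $O(m/K)$ to the average risk. Let $K\to\infty$, then $\delta'\to0$, then $\delta\to0$. ∎

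## 5 CONCLUSION

Between $r$ and $2r$ samples per task, convex spectral interpolation has error proportional to the number of tasks, whereas the best convex program has error of order $d$. For $K\gg d$, almost all of the bias of the trace norm can therefore be removed without giving up convexity. The rest cannot be removed by any convex regularizer or any fixed calibration of the loss, although a second pass over the data removes it.

The matching bounds assume Gaussian designs and $C\log^2K\le r\le cd$. The regularizer (4) uses widely separated weights, so in practice its solution should be computed by Algorithm 1. Whether moderate weights suffice, and whether the lower bound holds at bounded rank, remain open.
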